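# A Converse Convexification Theorem and a Complexity Dichotomy for Programs Assembled from Smooth Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a family of $C^2$ functions, called blocks. Consider all programs whose objective and constraints are nonnegative sums of blocks, applied to arbitrary lists of scalar variables with arbitrary bounds. Suppose that at every value of a variable some objective block decreases and some constraint block increases, as happens in monotone knapsack problems. We prove that local minima are global in all these programs if and only if one change of scale, applied to each variable separately, makes every block convex. For finitely many efficiently computable blocks this gives a dichotomy. If the scale exists, the programs can be solved to tolerance $\varepsilon$ in time polynomial in their size, their weights and $1/\varepsilon$. Otherwise they are NP-hard at a fixed tolerance. Constraints consisting of a single block without critical points may be added, with quasiconvexity in place of convexity.

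**Key Words:** Global optimization, convexification, hidden convexity, monotone optimization, complexity dichotomy.

## 1 Introduction

This paper concerns classes of nonlinear programs

$$
\begin{aligned}
&\min\ \Phi_0(z)\\
&\text{s.t. } \Phi_j(z)\le c_j,\quad j=1,\dots,m,\\
&\qquad l_i\le z_i\le u_i,\quad i=1,\dots,n,
\end{aligned}
\tag{1.1}
$$

in which the $\Phi_j$ are assembled from a prescribed stock of functions. Linear programs are assembled from $x$ and $-x$, geometric programs from monomials, and nonlinear knapsack problems from increasing benefit and cost functions. The modeller chooses the variables on which each function acts, its weight, and the bounds. We ask which stocks produce only programs whose local minima are global, and which produce only tractable programs.

Earlier work falls into two groups. The first gives sufficient conditions for convexity after a change of variables, as in geometric programming [7] and convexity with respect to generalized means [2]. Sun, McKinnon and Li [14] showed that smooth functions with positive partial derivatives on a box become convex under a separable transformation. This turns a monotone knapsack problem into a concave minimization problem. Li et al. [12] gave conditions under which a separable transformation produces a convex program. Such programs can be solved without knowing the transformation [8, 9], although transformed convexity can be NP-hard to recognize [17]. A particular construction in [9] shows that hardness can arise when the objective and the constraint need different transformations.

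The second group asks whether convexity is necessary. For a single function it is not [16]. Debreu and Koopmans [6] showed that a quasiconvex sum of functions of separate variables has at most one nonconvex summand. Bodirsky, Jonsson and von Oertzen [4] showed that linear programming becomes NP-hard when one adds a semialgebraic relation that is not essentially convex, provided rational points witness this. In both results the linear structure is given in advance. Complete classifications are known over finite domains, for complexity [15] and, in the Boolean case, for connectivity of solution sets [11].

Our purpose is to show that separable transformations of the kind used in [14] account for every smooth class in which local minima are global. We assume that at each value of a variable some objective function decreases and some summable constraint function increases. No linear function need belong to the stock, so the convexifying coordinates have to be produced from the absence of bad programs. When they do not exist, we construct a program with a nonglobal local minimum and prove NP-hardness. In particular, suppose each program of the class can be convexified by its own homeomorphism, however complicated. Then all of them are convexified by a single separable one. To our knowledge, no such converse was previously available.

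The proof has three steps. Farkas' lemma gives either the transformation or a finite obstruction, much as it gives either a closure operation or a gadget in discrete optimization [5]. The obstruction is not itself a program, because its derivatives balance only after being weighted by squared displacements. We turn it into a program by replicating it over many scales, using Følner sets [10]. Graph covers serve a related purpose for quadratic forms in [13]. Finally, the resulting saddle point is converted into two separated wells.

Section 2 establishes the alternative. Section 3 proves the converse theorem and a companion theorem on connected feasible sets. Section 4 proves the dichotomy. Section 5 applies the results to knapsack problems, reliability optimization and geometric programming.

## 2 Convexification transformations of families of functions

Let $D$ be a finite union of disjoint, nondegenerate compact intervals with rational endpoints. Each interval is the range of one type of variable; disjointness is only a labelling device. A *block* is a $C^2$ function on a product of these intervals. A *term* is a block evaluated at distinct variables of the appropriate types.

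A *model* is a triple $(\mathcal A,\mathcal B,\mathcal C)$ of families of blocks, possibly empty or infinite, such that no block of $\mathcal C$ has a critical point. Its *programs* are the problems (1.1) in which:

- $\Phi_0$ is an $\mathcal A$-sum, that is, a finite nonnegative combination of terms from $\mathcal A$;
- each other $\Phi_j$ is a $\mathcal B$-sum or a single term from $\mathcal C$;
- the $c_j$ are arbitrary, and $[l_i,u_i]$ is any subinterval of the range of $z_i$, possibly a single point.

A *section* of a block is obtained by fixing all its arguments but one. Our main assumption is the following.

**(O)** For every $\xi\in D$ there are sections $\alpha$ of a block of $\mathcal A$ and $\beta$ of a block of $\mathcal B$ with $\alpha'(\xi)<0<\beta'(\xi)$.

For systems of constraints without sums we use another assumption.

**(S)** $\mathcal A=\mathcal B=\emptyset$. For each interval $I$ of $D$, the family $\mathcal C$ contains symmetric blocks $g^+$ and $g^-$ on $I\times I$ with positive and negative partial derivatives, respectively.

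A *scale* is a $C^1$ function $s:D\to\mathbb R$ with $s'>0$ and $\ln s'$ Lipschitz. For a block $f$ put

$$f_s(y)=f(s^{-1}(y_1),\dots,s^{-1}(y_k)),$$

where each inverse is taken on the interval concerned. The scale *convexifies* the model if $f_s$ is convex for $f\in\mathcal A\cup\mathcal B$ and quasiconvex for $f\in\mathcal C$. The second condition holds, in particular, when an increasing range transformation as in [14] makes $f_s$ convex.

Under (O), compactness shows that finitely many sections suffice, with derivatives bounded away from zero at the points where they are used. We add them to $\mathcal A$ and $\mathcal B$. This changes neither the programs nor the convexifying scales. These sections, or the blocks $g^\pm$ under (S), are called *anchors*.

A *test* is a triple $(f,x,d)$, where $f$ is taken from one of the three families, $x$ is interior to its domain, and $d$ is a vector. If $f$ is taken from $\mathcal C$, we require $\nabla f(x)^Td=0$. A function $a$ *passes* the test if

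$$
\sum_i a(x_i)\,\partial_if(x)\,d_i^2\le d^T\nabla^2f(x)\,d. \tag{2.1}
$$

With $a=s''/s'$, this is the second-order condition for $f_s$.

Passing the tests of the anchors at $\xi$ forces

$$|a(\xi)|\le p, \tag{2.2}$$

where $p$ depends only on the anchors. Under (O), take $d=1$ to get $\alpha''/\alpha'\le a\le\beta''/\beta'$ at $\xi$. Under (S), take $x=(\xi,\xi)$ and $d=(1,-1)$.

An *obstruction* is a finite list of tests $(f_j,x^j,d^j)$ with weights $\omega_j>0$ such that

$$
\sum_{(j,i):\,x^j_i=\xi}\omega_j\,(d^j_i)^2\,\partial_if_j(x^j)=0\quad\text{for every }\xi\in D, \tag{2.3}
$$

$$
\sum_j\omega_j\,(d^j)^T\nabla^2f_j(x^j)\,d^j=-1. \tag{2.4}
$$

**THEOREM 2.1** *Assume (O) or (S). If there is no obstruction, then some scale $s$ convexifies the model. If the model is also finite, $s$ can be chosen so that, for some $C\ge1$ and all points $x,x'$ in the domain of a block $f$,*

$$
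f(x')-f(x)\ge\nabla f(x)^Tw\qquad(f\in\mathcal A\cup\mathcal B), \tag{2.5}
$$

$$
f(x')-f(x)\ge C\min\{\nabla f(x)^Tw,\,0\}\qquad(f\in\mathcal C), \tag{2.6}
$$

*where $w_i=(s(x_i')-s(x_i))/s'(x_i)$.*

PROOF. Suppose first that the model is finite. Partition $D$ into intervals of length at most $h$, and let $G$ be the set of their midpoints. The tests whose points have all coordinates in $G$ form a system of linear inequalities in the numbers $a(\xi)$, $\xi\in G$. Finitely many of them imply (2.2). If the system were inconsistent, a finite subsystem would therefore be inconsistent, and Farkas' lemma would give an obstruction. So it has a solution $a_h$. Extend $a_h$ to be constant on each piece of the partition.

Let $\mathcal S$ be the set of scales for which, on each interval of $D$, the function $\ln s'$ is $p$-Lipschitz, with $s=0$ and $s'=1$ at the left endpoint. This set is compact in $C^1$. Define $s_h\in\mathcal S$ by $(\ln s_h')'=a_h$.

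Fix $f$, $x$ and $x'$. Let $x(\tau)$, $0\le\tau\le1$, be the curve from $x$ to $x'$ along which every $s_h(x_i(\tau))$ is affine. Its speed is bounded independently of $h$. Except at finitely many $\tau$, we have $\ddot x_i=-a_h(x_i)\dot x_i^2$. Hence $\varphi(\tau)=f(x(\tau))$ is $C^1$ and piecewise $C^2$, with

$$
\varphi''=\dot x^TH(x(\tau))\,\dot x,\qquad H(x)=\nabla^2f(x)-\operatorname{diag}\big(a_h(x_i)\,\partial_if(x)\big).
$$

Let $\hat x$ be the point with coordinates in $G$ that represents $x(\tau)$. By (2.2) and uniform continuity, $H$ is uniformly bounded and $H(x(\tau))-H(\hat x)=o(1)$ uniformly as $h\to0$.

If $f\in\mathcal A\cup\mathcal B$, then $H(\hat x)$ is positive semidefinite. Thus $\varphi''\ge-o(1)$, and

$$\varphi(1)-\varphi(0)\ge\varphi'(0)-o(1).$$

If $f\in\mathcal C$, write $\dot x=d+r$ with $d$ orthogonal and $r$ parallel to $\nabla f(\hat x)$. Then $d^TH(\hat x)d\ge0$. Since $\|\nabla f\|$ is bounded away from zero, $\|r\|\le C_1|\varphi'|+o(1)$. It follows that $\varphi''\ge-C_2|\varphi'|-o(1)$, with $C_1,C_2$ independent of $h$, $x$ and $x'$. Gronwall's inequality, applied to the negative part of $\varphi'$, gives

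$$\varphi(1)-\varphi(0)\ge e^{C_2}\min\{\varphi'(0),0\}-o(1).$$

Pass to a subsequence along which $s_h\to s$ in $C^1$. Then $\varphi'(0)\to\nabla f(x)^Tw$, and we obtain (2.5) and (2.6). Inequality (2.5) is the gradient inequality for $f_s$, so $f_s$ is convex. Inequality (2.6) shows that a stationary point of $f_s$ on a segment minimizes $f_s$ on that segment, so $f_s$ is quasiconvex.

For an infinite model, the scales in $\mathcal S$ that convexify a given block form a closed set. By the finite case, applied with the anchors included, these sets have the finite intersection property. Their intersection is therefore nonempty. **Q.E.D.**

**REMARK 2.1** If all partial derivatives of finitely many blocks are positive, every sufficiently negative constant $a$ passes all tests. This is the mechanism of [14, Theorem 2.1]. Under (O), the objective and the constraints bound $a$ from opposite sides, and obstructions become possible.

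## 3 Local and global minimization

A *saddle system* consists of finitely many functions $\Phi_j$, a point $z^0$, multipliers $\mu_j>0$ and a direction $\delta$ such that

$$
\sum_j\mu_j\nabla\Phi_j(z^0)=0,\qquad \nabla\Phi_j(z^0)^T\delta=0\ \text{ for all }j,\qquad \sum_j\mu_j\,\delta^T\nabla^2\Phi_j(z^0)\,\delta<0. \tag{3.1}
$$

Some variables may be fixed. The others, called free, are interior to their ranges, and (3.1) refers to the free variables only. At most one $\Phi_j$ is designated as an $\mathcal A$-sum and at most one as a $\mathcal B$-sum. The rest are single terms from $\mathcal C$.

**LEMMA 3.1** *Assume (O) or (S). If there is an obstruction, then there is a saddle system.*

PROOF. Let $G$ be the set of coordinates of the points $x^j$, and let $E$ be the set of nonzero entries of the vectors $d^j$. The multiplicative group generated by $-1$ and $E$ is $\{\pm1\}$ times a free abelian group. Let $\gamma_1,\dots,\gamma_\nu>0$ be a basis of the latter. For an integer $M$ put

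$$
F=\{\pm\gamma_1^{m_1}\cdots\gamma_\nu^{m_\nu}:0\le m_i<M\},\qquad F^+=\bigcup_{e\in E}eF,\qquad F^-=\bigcap_{e\in E}eF.
$$

These sets are symmetric about zero, and $|F^+\setminus F^-|=O(|F|/M)$.

Let $K$ be the largest number of arguments of an $f_j$. Introduce free variables $z_{\xi,\gamma,r}$ for $\xi\in G$, $\gamma\in F^+$ and $r\in\mathbb Z/K\mathbb Z$. Define the point and the direction by

$$z^0_{\xi,\gamma,r}=\xi,\qquad \delta_{\xi,\gamma,r}=\gamma.$$

For every $j$, every $t\in F$ and every $r$, form a term from $f_j$ with weight $\omega_j/t^2$. If $d^j_i\ne0$, its $i$-th argument is the variable with index $(x^j_i,\ td^j_i,\ r+i)$. If $d^j_i=0$, that argument is a new variable fixed at $x^j_i$. The last index makes the arguments distinct. At $z^0$ the term is evaluated at $x^j$, and $\delta$ moves its arguments in the direction $td^j$.

Let $L$ be the weighted sum of all these terms. By (2.4),

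$$
\delta^T\nabla^2L(z^0)\,\delta=-K|F|. \tag{3.2}
$$

The variable $z_{\xi,\gamma,r}$ occurs as the $i$-th argument of a copy of $f_j$ exactly when $x^j_i=\xi$ and $t=\gamma/d^j_i\in F$. Therefore

$$
\frac{\partial L}{\partial z_{\xi,\gamma,r}}(z^0)=\frac{\pi_{\xi,\gamma}}{\gamma^2},\qquad
\pi_{\xi,\gamma}=\sum_{(j,i):\,x^j_i=\xi,\ \gamma\in d^j_iF}\omega_j\,(d^j_i)^2\,\partial_if_j(x^j).
$$

The numbers $\pi_{\xi,\gamma}$ are bounded independently of $M$ and are even in $\gamma$. By (2.3), they vanish for $\gamma\in F^-$.

We cancel the remaining derivatives with anchors. Under (O), choose $\alpha$ and $\beta$ for each $\xi\in G$, and add to $L$

$$
\frac{\pi_{\xi,\gamma}}{\gamma^2|\alpha'(\xi)|}\,\alpha(z_{\xi,\gamma,r})\quad\text{if }\pi_{\xi,\gamma}>0,\qquad
\frac{|\pi_{\xi,\gamma}|}{\gamma^2\beta'(\xi)}\,\beta(z_{\xi,\gamma,r})\quad\text{if }\pi_{\xi,\gamma}<0.
$$

Under (S), treat $\gamma$ and $-\gamma$ together. Add $g(z_{\xi,\gamma,r},z_{\xi,-\gamma,r})$ with weight $|\pi_{\xi,\gamma}|/(\gamma^2|\partial_1g(\xi,\xi)|)$, where $g=g^-$ if $\pi_{\xi,\gamma}>0$ and $g=g^+$ if $\pi_{\xi,\gamma}<0$.

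Now $\nabla L(z^0)=0$. Each added term has weight $O(\gamma^{-2})$ and displacement of size $|\gamma|$, so it changes (3.2) by $O(1)$. There are $O(|F|/M)$ added terms. Hence the second derivative along $\delta$ remains negative when $M$ is large.

Collect the terms from $\mathcal A$ into one sum and those from $\mathcal B$ into another, each with multiplier 1. Keep the terms from $\mathcal C$ separate, with their weights as multipliers. Each term from $\mathcal C$ has derivative zero along $\delta$, by the definition of a test or by the symmetry of $g^\pm$. In each of the two sums, the derivatives along $\delta$ cancel under $t\mapsto-t$ and $\gamma\mapsto-\gamma$. This proves (3.1). **Q.E.D.**

The next lemma turns a saddle into two wells of unequal depth.

**LEMMA 3.2** *From any saddle system one can obtain another, by discarding functions, fixing variables and changing $\mu$ and $\delta$, with the following property. Normalize it so that $z^0=0$, $\Phi_j(0)=0$ and $\sum_j\mu_j=1$. There are numbers $e_1<e_2$ and $\theta/2<\theta'<\theta\le1$, and boxes $R_-,R_0,R_+$ whose first sides are*

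$$[-\theta',-\theta/2],\qquad[-\theta/2,\theta/2],\qquad[\theta/2,\theta]$$

*and whose other sides are $[-1,1]$, such that for each fixed vector $b$ and all sufficiently small $\rho>0$:*

(i) *If $\mu^Tb=e_1$, the system $\Phi_j(z)\le\rho^2b_j$ holds strictly at an interior point of $\rho R_+$ and has no solution in $\rho R_-$.*

(ii) *If $\mu^Tb=e_2$, it holds strictly at interior points of both $\rho R_+$ and $\rho R_-$ and has no solution in $\rho R_0$.*

PROOF. Among the systems obtainable in this way, choose one with the fewest free variables and, subject to that, the fewest functions. Put

$$
W=\{\delta:\nabla\Phi_j(0)^T\delta=0\text{ for all }j\},\qquad q_j(\delta)=\tfrac12\delta^T\nabla^2\Phi_j(0)\delta,\qquad q=\sum_j\mu_jq_j.
$$

Minimality has two consequences.

First, $\mu$ is the only linear relation among the gradients, up to a factor. Otherwise $\mu$ would be a sum of nonnegative relations with smaller supports, and one of them would satisfy the last inequality of (3.1). Thus the map $\zeta\mapsto(\nabla\Phi_j(0)^T\zeta)_j$ has range $\mu^\perp$.

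Second, $q\ge0$ on $W\cap\{\delta_1=0\}$, since otherwise the first variable could be fixed.

We claim that, for a box $R$, a vector $b$ and small $\rho$:

(A) if $q(\delta)<\mu^Tb$ for some $\delta\in W\cap\operatorname{int}R$, the system holds strictly at an interior point of $\rho R$;

(B) if $q>\mu^Tb$ on $W\cap R$, the system has no solution in $\rho R$.

For (A), let $\eta=\mu^Tb-q(\delta)>0$. The vector $(b_j-q_j(\delta)-\eta)_j$ is orthogonal to $\mu$, so it equals $(\nabla\Phi_j(0)^T\zeta)_j$ for some $\zeta$. Then

$$\Phi_j(\rho\delta+\rho^2\zeta)=\rho^2(b_j-\eta)+o(\rho^2).$$

For (B), suppose there are solutions $\rho\delta^\rho$ along a sequence $\rho\to0$, with $\delta^\rho\to\delta\in R$. Dividing the inequalities by $\rho$ gives $\nabla\Phi_j(0)^T\delta\le0$ for all $j$. Since $\mu>0$ annihilates the gradients, $\delta\in W$. Dividing the $\mu$-weighted sum of the inequalities by $\rho^2$ gives $q(\delta)\le\mu^Tb$, a contradiction.

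Let $q^*<0$ be the minimum of $q$ on $W_1=\{\delta\in W:\|\delta\|_\infty\le1\}$. Let $\theta$ be the least value of $|\delta_1|$ among the minimizers. By the second consequence above, $\theta>0$. Since $q$ is even, there is a minimizer $\delta^*$ with $\delta_1^*=\theta$. By compactness,

$$
\bar q(t)=\min\{q(\delta):\delta\in W_1,\ |\delta_1|\le t\}>q^*\qquad(0\le t<\theta).
$$

Choose $\lambda\in(1/2,1)$ with $\lambda^2q^*<\bar q(\theta/2)$, and choose $\theta'\in(\lambda\theta,\theta)$. Since $\bar q(\theta')\le q(\lambda\delta^*)=\lambda^2q^*$, we can choose $e_1,e_2$ with

$$
q^*<e_1<\bar q(\theta')\le\lambda^2q^*<e_2<\bar q(\theta/2).
$$

Apply (A) in $R_+$ at $\lambda'\delta^*$, with $\lambda'<1$ close to 1, and in $R_-$ at $-\lambda\delta^*$. Apply (B) to $R_-$ at level $e_1$ and to $R_0$ at level $e_2$. This proves (i) and (ii). **Q.E.D.**

**LEMMA 3.3** *Assume (O), and suppose there is an obstruction. Then there are a program with rational data, numbers $l_1<\xi^-<\xi^+<u_1$, and a section $\beta$ from $\mathcal B$ with rational fixed arguments, such that:*

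(i) *the optimal values $V_-,V_0,V_+$ under the additional restrictions $z_1\le\xi^-$, $\ \xi^-\le z_1\le\xi^+$ and $z_1\ge\xi^+$ satisfy $V_+<V_-<V_0\le\infty$;*

(ii) *$\beta$ is increasing on $[l_1,u_1]$, and $\beta(\xi^-)+\beta(u_1)<2\beta(\xi^+)$.*

PROOF. Apply Lemmas 3.1 and 3.2, and keep the normalization of the latter. Take the box $\rho(R_-\cup R_0\cup R_+)$ and put $\xi^\pm=\pm\rho\theta/2$. Let $\alpha$ and $\beta$ be the sections given by (O) at the base value of $z_1$.

Suppose the saddle system contains the $\mathcal A$-sum, with index 0. Use it as the objective and impose $\Phi_j\le0$ for the other indices. Lemma 3.2 with $b=(e_k/\mu_0,0,\dots,0)$, $k=1,2$, gives

$$V_+<\rho^2e_1/\mu_0<V_-<\rho^2e_2/\mu_0<V_0.$$

Suppose it does not. Impose $\Phi_j\le\rho^2e_2$ for all $j$ and minimize $\alpha(z_1)$. For small $\rho$, the function $\alpha$ is strictly decreasing on $[l_1,u_1]$. Lemma 3.2(ii) then gives $V_+<V_-<V_0=\infty$.

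For small $\rho$, the section $\beta$ is increasing on $[l_1,u_1]$, and

$$\beta(\xi^-)+\beta(u_1)-2\beta(\xi^+)=-\beta'(0)\rho\theta/2+o(\rho)<0.$$

Fix such a $\rho$. The upper bounds on $V_\pm$ are witnessed by points that satisfy the constraints and the free bounds strictly. The lower bounds say that certain non-strict systems have no solution in a compact box. Both kinds of statement survive small changes in the weights, bounds, fixed values and right-hand sides. All of these can therefore be made rational. **Q.E.D.**

**THEOREM 3.1** *For a model satisfying (O), the following are equivalent.*

(a) *In every program, every local minimizer is global.*

(b) *For every feasible program there are a convex set $Y$, a homeomorphism $\psi$ from $Y$ onto the feasible set, and a strictly increasing function $T$, such that $T\circ\Phi_0\circ\psi$ is convex.*

(c) *Some scale convexifies the model.*

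(d) *There is no obstruction.*

*If these conditions fail and $\mathcal C=\emptyset$, then (a) fails for a program with at most one constraint besides the bounds. If also $\mathcal A=\mathcal B$, it fails for a program with bounds only.*

PROOF. Theorem 2.1 shows that (d) implies (c).

Assume (c) and substitute $y_i=s(z_i)$. The bounds still define a box, the objective is convex, and each constraint defines a convex set. So (b) holds.

Homeomorphisms and strictly increasing functions preserve local and global minimizers. So (b) implies (a).

Suppose (d) fails, and take the program of Lemma 3.3. A point attaining $V_-$ has $z_1<\xi^-$, because $V_-<V_0$. It is therefore a local minimizer of the program. It is not global, because $V_+<V_-$. So (a) implies (d).

If $\mathcal C=\emptyset$, the only possible constraint in this program is the $\mathcal B$-sum. If also $\mathcal A=\mathcal B$, merge the two sums of Lemma 3.1 into one $\mathcal A$-sum before applying Lemma 3.2. **Q.E.D.**

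The same construction gives a statement that involves neither sums nor an objective.

**THEOREM 3.2** *For a model satisfying (S), every nonempty feasible set is connected if and only if some scale makes every block of $\mathcal C$ quasiconvex.*

PROOF. If the scale exists, every feasible set is homeomorphic to a convex set. If it does not, Theorem 2.1 and Lemma 3.1 give a saddle system consisting of terms from $\mathcal C$. By Lemma 3.2(ii), the constraints $\Phi_j\le\rho^2e_2$ on the box $\rho(R_-\cup R_0\cup R_+)$ define a set that meets $\rho R_-$ and $\rho R_+$ but misses $\rho R_0$. This set is disconnected. **Q.E.D.**

**REMARK 3.1** Assumption (O) cannot simply be dropped. Take $\mathcal A=\{x^3\}$, $\mathcal B=\{x\}$ and $\mathcal C=\emptyset$ on $[-1,1]$. At a local minimizer, every variable with positive weight in the objective is at its lower bound, so (a) holds.

However, no homeomorphism $t$ from an interval onto $[-1,1]$ makes both $t$ and $t^3$ convex. If $t$ is convex, it is Lipschitz near its zero. Then $t^3$ has derivative zero there, without having a minimum.

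## 4 Computational complexity

In this section the model is finite and fixed. We assume that the values and gradients of its blocks at a rational point can be computed to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ and the bit length of the point.

The *size* $S$ of a program with rational data is its bit length plus the sum of its weights. Let $\Phi^*$ be the optimal value of a feasible program. An *$\varepsilon$-solution* is a point within the bounds satisfying

$$\Phi_0(z)\le\Phi^*+\varepsilon,\qquad \Phi_j(z)\le c_j+\varepsilon,\quad j=1,\dots,m.$$

**THEOREM 4.1** *Let such a model satisfy (O).*

(i) *If some scale convexifies the model, an $\varepsilon$-solution of any feasible program can be found in time polynomial in $S$ and $1/\varepsilon$.*

(ii) *Otherwise there is a fixed $\varepsilon>0$ for which finding an $\varepsilon$-solution is NP-hard. This remains true if an error of $\varepsilon n$ is allowed in the objective, and if all numerical data come from a fixed finite set.*

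PROOF. (i) We use the gradient domination argument of [8, 9]. By Theorem 3.1 there is no obstruction, so some scale $s$ satisfies (2.5) and (2.6). Put $\kappa=\max s'/\min s'$. For a penalty parameter $\Lambda$ define

$$
v_j(z)=\max\{\Phi_j(z)-c_j,0\},\qquad P=\Phi_0+\Lambda\sum_jv_j^2,\qquad \Gamma(z)=\max_{l\le z'\le u}\nabla P(z)^T(z-z').
$$

Let $z^*$ be optimal, and put $w_i=(s(z_i^*)-s(z_i))/s'(z_i)$. Each $w_i/\kappa$ lies between $0$ and $z_i^*-z_i$, so $z+w/\kappa$ satisfies the bounds. By (2.5) and (2.6),

$$\nabla\Phi_0(z)^Tw\le\Phi^*-\Phi_0(z),\qquad \nabla\Phi_j(z)^Tw\le-v_j(z)/C\quad\text{whenever }v_j(z)>0.$$

Consequently,

$$
\Phi_0(z)-\Phi^*+\frac{2\Lambda}{C}\sum_jv_j(z)^2\le-\nabla P(z)^Tw\le\kappa\,\Gamma(z). \tag{4.1}
$$

We have $|\Phi_0(z)-\Phi^*|=O(S)$. Take $\varepsilon\le1$ and let $\Lambda$ be a sufficiently large constant multiple of $S/\varepsilon^2$. Then (4.1) shows that any point with $\Gamma(z)\le\varepsilon/\kappa$ is an $\varepsilon$-solution.

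The range of $P$, the Lipschitz constant of $\nabla P$ and the diameter of the box are polynomially bounded in $S$ and $1/\varepsilon$. While $\Gamma(z)>\varepsilon/(2\kappa)$, a step of suitable inverse polynomial length towards a maximizing vertex $z'$ decreases $P$ by an inverse polynomial amount. The required point is therefore reached in polynomially many steps. Sufficiently small inverse polynomial errors in evaluation and rounding do not affect this argument. The algorithm uses only bounds on the constants $\kappa$ and $C$, and never evaluates $s$.

(ii) We use the following consequence of the APX-hardness of maximum independent set in cubic graphs [1]. For some $\eta_0>0$, it is NP-hard to find, in a cubic graph on $N$ vertices, an independent set whose size is within $\eta_0N$ of the maximum $k^*$.

By Theorem 3.1 there is an obstruction. Fix the program of Lemma 3.3 and put $\Delta=V_--V_+>0$. Choose a rational $c$ with

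$$\beta(\xi^-)+\beta(u_1)<c<2\beta(\xi^+).$$

Given a cubic graph, take one copy $z^{(v)}$ of this program for each vertex $v$, and minimize the sum of their objectives. For every edge $vv'$ add the constraint

$$
\beta(z_1^{(v)})+\beta(z_1^{(v')})\le c. \tag{4.2}
$$

The result is a program of the model with $n=O(N)$ variables and data from a fixed finite set.

Give the vertices of a maximum independent set a point attaining $V_+$, and give the other vertices a point attaining $V_-$. This satisfies (4.2), so

$$\Phi^*\le NV_--k^*\Delta.$$

Put $\eta=\eta_0\Delta/2$. By compactness, if $\varepsilon$ is small enough, any point of one copy that violates its constraints by at most $\varepsilon$ has objective value at least $V_+-\eta$. If it also has $z_1\le\xi^+$, its value is at least $V_--\eta$. Take $\varepsilon$ so small that, in addition, $c+\varepsilon<2\beta(\xi^+)$ and $\varepsilon n\le\eta N$. We may take $\xi^+$ rational.

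Consider a point that violates no constraint by more than $\varepsilon$ and has value at most $\Phi^*+\varepsilon n$. By (4.2), the set $U=\{v:z_1^{(v)}>\xi^+\}$ is independent. Moreover,

$$
NV_--|U|\Delta-\eta N\le\Phi^*+\varepsilon n\le NV_--k^*\Delta+\eta N.
$$

Hence $|U|\ge k^*-\eta_0N$. **Q.E.D.**

**REMARK 4.1** The results concern scalar variables and $C^2$ blocks, and the proofs use the freedom to choose arbitrary bounds. The hard programs have a growing number of constraints. Part (i) claims polynomial dependence on $1/\varepsilon$, not on $\log(1/\varepsilon)$. We give no procedure for deciding which side of the dichotomy a given model lies on.

## 5 Applications to monotone and geometric programming

We first return to the problems of [14]. The transformation there makes both benefits and costs convex, which leaves a global optimization problem. The next result says exactly when a convex program can be obtained instead.

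**COROLLARY 5.1** *Let $\mathcal F$ and $\mathcal G$ be families of blocks with positive partial derivatives, each involving every type of variable. Consider all problems of maximizing an $\mathcal F$-sum subject to upper bounds on $\mathcal G$-sums and bounds on the variables. Exactly one of the following holds.*

(i) *One scale makes all blocks of $\mathcal F$ concave and all blocks of $\mathcal G$ convex.*

(ii) *Some problem with at most one resource constraint has a nonglobal local maximum.*

*For finite families that are computable as in Section 4, the problems admit $\varepsilon$-solutions in time polynomial in $S$ and $1/\varepsilon$ in case (i), and are NP-hard at a fixed tolerance in case (ii).*

PROOF. The model $(-\mathcal F,\mathcal G,\emptyset)$ satisfies (O). Apply Theorems 3.1 and 4.1. **Q.E.D.**

In the computations below we use the following fact. A scale is twice differentiable almost everywhere. If $f_s$ is convex, then $a=s''/s'$ satisfies (2.1) at interior points whose coordinates are points of twice differentiability.

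**EXAMPLE 5.1** Take the benefit $x_1x_2\cdots x_k$ and the cost $x^r$ on $[1,2]$, with $r>0$ rational. Testing the negative of the benefit at $(\xi,\dots,\xi)$ with $d=(1,\dots,1)$ gives $a(\xi)\ge(k-1)/\xi$. Testing the cost gives $a(\xi)\le(r-1)/\xi$. So a convexifying scale requires $r\ge k$, and in that case $s(x)=x^k$ works.

The class is therefore tractable for $r\ge k$ and NP-hard for every $r<k$. The tractable case is akin to the computation of norms of nonnegative matrices [3].

**EXAMPLE 5.2** Let each variable be the failure probability $q$ of a component, ranging over a compact subinterval of $(0,1)$. Let its cost be a $C^2$ function $c(q)$ with $c'<0$. Take $\mathcal A=\{c\}$ and $\mathcal B=\{-\ln(1-q)\}$, the latter expressing reliability requirements on series subsystems. Let $\mathcal C$ consist of the failure probabilities of some coherent subsystems. The programs minimize cost subject to requirements on subsystems that may overlap.

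If a scale $s$ convexifies this model, then $s(q)$ is a convex function of the expenditure $c(q)$. All constraint blocks are increasing, so the scale $-c$ convexifies the model as well. Thus local minima are always global exactly when, as functions of the expenditures, $-\ln(1-q)$ is convex and every block of $\mathcal C$ is quasiconvex.

For continuous redundancy we have $c(q)=-\ln q$. Consider two parallel branches with two components each. Spend $x$ on each component of one branch and $x'$ on each component of the other. The logarithm of the failure probability is $\chi(x)+\chi(x')$, where

$$\chi(x)=-x+\ln(2-e^{-x})$$

is strictly concave. On a segment $x+x'=\text{const}$ it has a strict maximum at $x=x'$, so quasiconvexity fails. Allowing this one subsystem makes the continuous problem NP-hard.

Finally, geometric programming cannot be enlarged by any smooth block that is nonconvex in logarithmic variables.

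**COROLLARY 5.2** *Let $D$ be a single interval of positive numbers, let $f$ be any block, and take $\mathcal A=\mathcal B=\{x_1/x_2,\ f\}$ and $\mathcal C=\emptyset$. Local minima are global in all programs if and only if $f(e^{y_1},\dots,e^{y_k})$ is convex. If it is not, and $f$ is computable as in Section 4, the programs are NP-hard at a fixed tolerance.*

PROOF. The ratio $x_1/x_2$ supplies (O), and the logarithm convexifies it. Conversely, suppose a scale convexifies the ratio. At $(\xi,\xi)$, the determinant condition for (2.1) reads

$$-\xi a(\xi)\,\big(2+\xi a(\xi)\big)\ge1,$$

that is, $(1+\xi a(\xi))^2\le0$. Thus $a(\xi)=-1/\xi$ almost everywhere, and the scale is an affine function of the logarithm. Apply Theorems 3.1 and 4.1. **Q.E.D.**
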